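# From Consensus to Universal Computation: Min-Consensus on a Fixed Directed Graph Is Turing Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous-time min-consensus, every node moves at unit gain toward its smallest neighbor. Zhang and Li showed that a biased version of this rule computes shortest paths, and asked whether consensus can generate advanced complexity. We prove that on directed graphs the unbiased rule is already a universal computer. It emulates every bounded, continuous, rational piecewise affine iteration with exponentially decreasing errors per step. Consequently, every Turing machine is simulated with cubic slowdown on a fixed strongly connected graph, from an open set of initial states for each input. The computation is carried by exponentially small state differences, and the dynamics is assumed to be free of noise. Two applications are given. On one fixed directed graph with a spanning tree, it is undecidable whether an integer initial state leads to consensus. On another, with weights given in binary and zero initial state, it is EXPTIME-hard to predict which of two equally short paths biased min-consensus selects. In contrast, on connected undirected graphs the parents eventually stop changing, both for the unbiased leaderless rule and for the biased rule with a leader.

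## I. Introduction

Consensus protocols are among the simplest dynamics studied in distributed control. For linear averaging on a fixed graph, a directed spanning tree guarantees agreement from every initial state [1], [2].

Zhang and Li [3] asked whether such simple evolutions can generate advanced complexity. They added edge weights to a min-consensus protocol and proved convergence to shortest path distances. Later work established input-to-state stability and prescribed-time convergence for this protocol and its generalizations [4], [5], as well as bounds for asynchronous versions [6]. These results leave the original question open. Although [3] describes shortest path planning as NP-hard, the version that the protocol solves has positive weights and is solvable in polynomial time.

Universality is known for richer systems. Examples are piecewise affine maps and recurrent neural networks [7], [8], designed differential equations [9], [10], and Chazelle's influence systems [11], in which the graph is a programmable function of the state. The closest models are Markov decision processes. Their finite-horizon value iteration is EXPTIME-complete [12], their continuous-time version embeds linear systems [13], and several cases of reachability for their Bellman operators are decidable [14]. The constructions in [12], [13] use transition probabilities or rates to form weighted sums.

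Min-consensus offers no weighted sums of neighbors and no adjustable coefficients. Its flow is monotone and nonexpansive in the maximum norm. Its discrete-time analogue only copies initial values and is therefore eventually periodic. Nevertheless, we show that the continuous-time protocol can perform any computation.

Several ingredients are borrowed. The stack encoding is that of [8]. Performing assignments by clocked relaxation goes back to [9], [10], and a common offset replaces subtraction in [12]. Our clock resembles the lengthening cycles of fictitious play in Shapley's example [15]. What is new is a graph on which one fixed rule supplies the memory, the arithmetic and a self-sustaining clock, with no exact tuning of the initial state.

Section II fixes notation, Section III builds and analyzes the network, and Section IV treats Turing machines. Section V gives the applications and Section VI concludes. The contributions are the following.

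1. Min-consensus on strongly connected directed graphs emulates bounded piecewise affine iterations and Turing machines, from open sets of initial states (Theorems 1 and 2).
2. On fixed directed graphs, reaching consensus is undecidable, and predicting the choice between tied shortest paths is EXPTIME-hard (Theorems 3 and 4).
3. On connected undirected graphs, parents eventually stop changing under the leaderless unbiased protocol and under the biased protocol with leaders (Theorem 5).

## II. Background

### A. Graphs

Graphs are finite, directed unless stated otherwise, and have no loops. Node $i$ *reads* the nodes of a set $N(i)$. A graph is *rooted* if some node can be reached from every node along reading arcs. Equivalently, the flow of information has a directed spanning tree.

We write $\|\cdot\|$ for the maximum norm, $\mathbf e_j$ for a unit vector, and $\operatorname{sp}(x)=\max_i x_i-\min_i x_i$. The spread $\operatorname{sp}$ is a seminorm.

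### B. Min-Consensus and Biased Min-Consensus

The min-consensus protocol of [3], without leaders, is

$$\dot x_i=-x_i+\min_{j\in N(i)}x_j. \tag{1}$$

In the biased protocol, leaders stay at zero and the other nodes obey

$$\dot x_i=-x_i+\min_{j\in N(i)}\{x_j+w_{ij}\},\qquad w_{ij}>0. \tag{2}$$

The common gain has been normalized by rescaling time. A minimizing neighbor is a *parent* of $i$.

Under (1), $\min_i x_i$ is nondecreasing and $\max_i x_i$ is nonincreasing. Hence consensus is reached exactly when $\operatorname{sp}(x)\to0$. The variables $y=e^tx$ satisfy

$$\dot y_i=\min_{j\in N(i)}y_j. \tag{3}$$

We often use the fact that, for some $\theta\in[0,1]$,

$$\min\{a,a'\}-\min\{b,b'\}=\theta(a-b)+(1-\theta)(a'-b'). \tag{4}$$

### C. Maps and Programs

*Definition 1:* A map is *rational piecewise affine* if each coordinate is built from rational affine functions by finitely many sums, differences and minima.

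Such maps are Lipschitz. They include all feedforward ReLU networks with rational weights.

*Definition 2:* An *instruction* on real registers $d_1,\dots,d_n$ is an assignment

$$d_j\leftarrow\min_{a\in A}a\cdot d-b\cdot d. \tag{5}$$

Here $A\subset\{0,1\}^n$ has one or two elements, $b\in\{0,1\}^n$, and all these vectors have $j$th coordinate zero. Register $j$ is the *target*. A *program* is a list of $m$ instructions, executed cyclically.

Copies, sums, differences and minima can all be computed by such instructions.

## III. Programmed Min-Consensus

Throughout this section, fix a rational piecewise affine map $f:\mathbb R^p\to[-K,K]^p$.

### A. Program

The main registers are a unit $u$, a speed $v$, and $z=(z_1,\dots,z_p)$. One pass of the program replaces them by

$$u'=\Lambda u,\qquad v'=\Lambda(v+u),\qquad z'=\Lambda u\,f(z/u), \tag{6}$$

where $\Lambda$ is an integer chosen below.

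Two *banks* of registers drive the clock. With $g=\Lambda(v+3u)$, the seven registers of bank I have the nominal values

$$v,\quad -v,\quad 2v,\quad -2v,\quad -g,\quad -2g,\quad 2v-2g.$$

Bank II has four registers, with nominal values $\pm v,\pm2v$. All remaining registers are scratch registers, and each is written before it is read in a pass. The program has four parts.

1. Copy the first four registers of bank I to bank II.
2. From $u,v,z$, compute in scratch registers the values (6) and the nominal values of bank I for $(u',v')$. Then copy $u',v',z'$ to $u,v,z$.
3. Copy the new nominal values to bank I.
4. For each of $u,z_1,\dots,z_p$, execute a *probe*. This is an instruction with $b=0$ that writes the minimum of that register and $0$ to a fresh scratch register.

For $u>0$, an expression for $uf(z/u)$ is obtained by multiplying the constant terms in the expression for $f$ by $u$. Multiplying by a common denominator $\Lambda_0$ makes all coefficients integers. For $\Lambda=2^q\Lambda_0$, repeated doubling therefore gives a program whose length $m$ grows linearly in $q$. Fix $q$ so that

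$$\Lambda\ge200m. \tag{7}$$

We say that parts 1 and 2 *use* bank I, and that parts 3 and 4 use bank II. No vector $b$ involves a bank register. Moreover:

**(P)** The target of instruction $i$ belongs to neither the bank used by $i$ nor the bank used by $i+1$.

Instruction indices are taken modulo $m$.

### B. Network

The nodes are divided into $4m$ *modules*, cyclically ordered as

$$S_1,E_1,P_1,X_1,\ \dots,\ S_m,E_m,P_m,X_m.$$

We write $l\pm1$ for the modules next to $l$ in this order. The $P_i$ are *instruction modules*, and the others are *clock modules*. The four modules with index $i$ use the bank of instruction $i$.

Let $[k]\in\mathbb R^{4m}$ be the unit vector of module $k$. Define the profiles

$$\begin{aligned}
h^{S_i}&=-[P_{i-1}]-2[X_{i-1}]-2[S_i], & h^{P_i}&=-[E_i]-[P_i],\\
h^{E_i}&=-2[S_i]-2[E_i]-[P_i], & h^{X_i}&=-[P_i]-[X_i].
\end{aligned}$$

In $h^l$, coordinates $l-1$ and $l$ are equal, and every other coordinate exceeds them by $1$ or $2$.

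Put $c^l=\gamma_lh^{l+1}-h^l$, where $\gamma_{S_1}=\gamma:=g/v$ and $\gamma_l=1$ otherwise. Explicitly,

$$\begin{aligned}
c^{S_i}&=[P_{i-1}]+2[X_{i-1}]+(2-2\gamma_{S_i})[S_i]-2\gamma_{S_i}[E_i]-\gamma_{S_i}[P_i],\\
c^{E_i}&=2[S_i]+[E_i],\qquad c^{P_i}=[E_i]-[X_i],\qquad c^{X_i}=-[X_i]-2[S_{i+1}].
\end{aligned} \tag{8}$$

For $\gamma\ge1$ and every $l$, these vectors satisfy

$$c^l_l-c^l_{l+1}\ge1,\qquad c^{l+1}_l-c^{l+1}_{l+1}\ge1. \tag{9}$$

Each nonzero expression $vc^l_k$ is the nominal value of a register in the bank used by $l$. Let $\pi_{kl}$ be the unit vector of that register, and let $\pi_{kl}=0$ if $c^l_k=0$.

For a module $k$ and a *label* $s\in\{0,1\}^n$, let $N^*(k,s)$ consist of the following pairs:

- for every clock module $l$, the pair $(l,\pi_{kl})$;
- for every instruction module $l$, with instruction (5), the pair $(l,b+\mathbf e_j+\pi_{kl})$ if $s_j=0$, and the pairs $(l,a)$, $a\in A$, if $s_j=1$.

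The nodes are the pairs that occur in these sets, and node $(k,s)$ reads $N^*(k,s)$.

This creates one loop in each clock module $l$, at $\nu=(l,\pi_{ll})$. To remove it, add a twin $\nu'$ with the same module and label. Let $\nu'$ read $N^*(l,\pi_{ll})$, and let $\nu$ read $\nu'$ in place of itself.

The resulting graph has at most $20m$ nodes. It is strongly connected for the following reasons. Every node reads a node of every module. Every node outside the sets $A$, except for the twins, is read by all other nodes of some module. The nodes from $A$ are read by $(l,b+\mathbf e_j)$, and $\nu'$ is read by $\nu$.

*Remark 1:* The mechanism is visible in (3) on three nodes. Let nodes $0$ and $1$ read node $2$, and let node $2$ read node $1$. Then $d_1=y_1-y_0$ is constant, while $d_2=y_2-y_0$ obeys $\dot d_2=d_1-d_2$. Thus $d_2$ is assigned the value $d_1$. In the full network the modules take turns being lowest, and each performs its task while all parents lie in it.

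**Initial state.** Let $U$ be a large integer, and let $\xi^0\in[-K,K]^p$ with $U\xi^0$ integral. Define $d(0)$ by $u=v=U$, $z=U\xi^0$, nominal banks and zero scratch registers. For a large integer constant $C_1$, put

$$D_0=C_1\lceil\log_2U\rceil,\quad T_0=D_0U,\quad H(0)=T_0h^{S_1},\quad x^0_{(k,s)}=H_k(0)+s\cdot d(0). \tag{10}$$

We consider any solution of (1) with $\|x(0)-x^0\|\le1$. Until $C_1$ is fixed in the proof of Theorem 1, constants in $O(\cdot)$ depend only on $f$ and the program.

### C. Properties

Let $\mu(k,s)$ be the minimum of $y$ over $N^*(k,s)$. Define module levels $H_k$, register contents $d_j$ and node errors $\delta$ by

$$\dot H_k=\mu(k,0),\qquad \dot d_j=\mu(P_1,\mathbf e_j)-\mu(P_1,0),\qquad y_{(k,s)}=H_k+s\cdot d+\delta_{(k,s)}.$$

Initially $\|\delta\|\le1$.

A set of modules *dominates* if every minimum $\mu(k,s)$ is attained in one of its members. If $\|d\|_1+\|\delta\|\le W$, then a module whose level is more than $2W$ above that of another module attains none of these minima.

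*Lemma 1:* Suppose that at each time in $[0,t]$ some pair $\{l,l+1\}$ dominates. Then $\|\delta\|\le3$ on this interval, and $\delta$ is constant on instruction modules. When the pair contains no instruction module, $\dot d=0$. When it contains $P_i$, with instruction (5), only $d_j$ moves, and

$$\dot d_j=\theta(\phi-d_j),\qquad \phi=\min_{a\in A}\{a\cdot d+\delta_{(P_i,a)}\}-b\cdot d-\delta_{(P_i,b+\mathbf e_j)}. \tag{11}$$

Here $\theta\in[0,1]$, and $\theta=1$ when $\{P_i\}$ dominates.

*Proof:* If the pair contains no instruction module, then $\mu(k,s)$ does not depend on $s$, so $\dot d=0$.

Otherwise the pair lies in $\{E_i,P_i,X_i\}$, and $\mu(k,s)$ depends on $s$ only through $s_j$. Hence only $d_j$ moves. By (P), a node $(k,s)$ with $s_j=1$ has $k\notin\{S_i,E_i,X_i,S_{i+1}\}$. By (8), it follows that $\pi_{kl'}=\pi_{P_1l'}=0$ for $l'\in\{E_i,P_i,X_i\}$. Therefore $\mu(k,\cdot)=\mu(P_1,\cdot)$ for this $k$.

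In both cases, $\mu(k,s)=\dot H_k+s\cdot\dot d$ at every node. So $\delta$ is constant except at the nodes $\nu$ whose loop was removed. For these, (4) gives

$$\dot y_\nu-\dot y_{\nu'}=-\theta(y_\nu-y_{\nu'}).$$

Thus $|y_\nu-y_{\nu'}|\le2$ and $|\delta_\nu|\le3$.

Finally, $N^*(P_1,\mathbf e_j)$ and $N^*(P_1,0)$ contain the same node of the clock module in the pair. Applying (4) yields (11). $\square$

Note that $\phi$ does not depend on $d_j$, and that it is within $2$ of the right-hand side of (5).

We next describe *phase* $l$, the period in which module $l$ is lowest. Its ideal effect on the levels is the linear map

$$L_lH=H+\frac{H_{l+1}-H_l}{c^l_l-c^l_{l+1}}\,c^l. \tag{12}$$

This map fixes every vector with $H_l=H_{l+1}$. It also satisfies $L_lc^l=0$ and $L_lh^l=\gamma_lh^{l+1}$.

*Lemma 2:* Suppose that the hypothesis of Lemma 1 holds up to time $t_*$. Suppose also that at $t_*$, for some $T,\bar v>0$ and $\gamma\in[\Lambda,5\Lambda]$:

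1. $H_{l-1}=H_l$, $\operatorname{sp}(H-Th^l)\le\kappa T$, and $\bar v/T+1/\bar v\le\kappa$;
2. $\|d\|=O(\bar v)$;
3. for $l'\in\{l-1,l,l+1\}$ and all $k$, we have $\pi_{kl'}\cdot d=\bar v_{l'}c^{l'}_k+O(1)$, where $\bar v_l=\bar v$ and $\bar v/(4\Lambda)\le\bar v_{l'}\le4\Lambda\bar v$.

If the constant $\kappa>0$ is small enough, then $H_l$ remains a lowest level until it meets $H_{l+1}$. This takes a time between $4T/(5\bar v)$ and $6T/(5\bar v)$.

Throughout the phase, $\{l-1,l\}$ or $\{l,l+1\}$ dominates, and $\|d\|_1+3\le W$ for some $W=O(\bar v)$. Outside initial and final intervals of length $O(1)$, all other levels exceed $H_l+2W$. At the end of the phase,

$$\operatorname{sp}\big(H-L_lH(t_*)\big)=O(\bar v+T/\bar v). \tag{13}$$

*Proof:* The modules $l-1,l,l+1$ include at most one instruction module. Choose $W=O(\bar v)$ strictly larger than every value that $\|d\|_1+3$ can take as the target of that instruction, if there is one, moves to its value $\phi$.

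Put $\sigma=\bar v(t-t_*)/T$. Consider the maximal interval starting at $t_*$ on which

$$H_{l+1}\ge H_l,\qquad \|d\|_1+\|\delta\|\le W,\qquad \operatorname{sp}\big(H-H(t_*)-\sigma Tc^l\big)\le T/10. \tag{14}$$

Take $\kappa\le1/10$. On this interval, $H$ is within $T/5$ in spread of

$$T\big((1-\sigma)h^l+\sigma\gamma_lh^{l+1}\big).$$

The first condition in (14) then forces $\sigma\le6/5$. The shape of the profiles gives three further bounds:

- $H_k-H_l\ge3T/5$ for $k\notin\{l-1,l,l+1\}$;
- $H_{l+1}-H_l\ge3T/10$ for $\sigma\le1/2$;
- $H_{l-1}-H_l\ge3T/10$ for $\sigma\ge1/2$.

For small $\kappa$ we have $2W<3T/10$. So $\{l-1,l\}$ dominates for $\sigma\le1/2$, and $\{l,l+1\}$ dominates afterwards. By Lemma 1, the second inequality in (14) is strict. By (P), the bank registers in hypothesis 3 do not change.

With $l'$ ranging over the dominating pair, we therefore have

$$\dot H_k=\min_{l'}\{J_{l'}+\bar v_{l'}c^{l'}_k+O(1)\}. \tag{15}$$

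Here $J_{l'}=H_{l'}$ for a clock module, and $J_{l'}=H_{l'}+(b+\mathbf e_j)\cdot d$ for an instruction module. Neither depends on $k$.

By (4), (9) and (15), the difference $H_{l-1}-H_l$ increases at rate at least $\bar v/(5\Lambda)$ for $\sigma\le1/2$. Likewise, $H_{l+1}-H_l$ decreases at least at this rate for $\sigma\ge1/2$. Both differences thus exceed $2W$ outside initial and final intervals of length $O(W/\bar v)=O(1)$.

Equation (15) gives $\operatorname{sp}(\dot H-\bar vc^l)=O(\bar v)$ on those two intervals. Between them $\{l\}$ dominates, and the same quantity is $O(1)$. Integrating,

$$\operatorname{sp}\big(H-H(t_*)-\sigma Tc^l\big)=O(\bar v+T/\bar v)=O(\kappa T). \tag{16}$$

So the third inequality in (14) is also strict. The interval must end with $H_{l+1}=H_l$, and then $\sigma\ge4/5$. Applying $L_l$ to the vector in (16) gives (13). $\square$

A *round* consists of the $4m$ phases from $S_1$ to $X_m$. Its first phase enlarges the profile by a factor of at least $\Lambda$. The next lemma shows that deviations from the profile grow much less.

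*Lemma 3:* The product $L=L_{X_m}\cdots L_{P_1}L_{E_1}$ over all phases except $S_1$ satisfies $Lh^{E_1}=h^{S_1}$ and $\operatorname{sp}(LZ)\le25m\operatorname{sp}(Z)$ for all $Z$.

*Proof:* The first claim follows from $L_lh^l=h^{l+1}$ for $l\ne S_1$. Since $L$ fixes constant vectors, for the second claim it suffices to show that $\|Z\|\le1$ implies $\|LZ\|\le25m$.

Apply the factors in order, and let $\tau_l$ be the coefficient of $c^l$ in (12). By (8), coordinate $P_i$ has a single value $p_i$ during the steps $E_i,P_i,X_i$. We have $p_1=Z_{P_1}$, $|\tau_{E_1}|\le2$ and $\tau_{P_i}=Z_{X_i}-p_i$.

For $i<m$ we have $\tau_{X_i}=Z_{S_{i+1}}-p_i$. After this step, coordinate $S_{i+1}$ equals $a_i=2p_i-Z_{S_{i+1}}$. Consequently,

$$\tau_{S_{i+1}}=\tfrac12(Z_{E_{i+1}}-a_i),\qquad \tau_{E_{i+1}}=p_{i+1}-a_i,$$

$$p_{i+1}=p_i+Z_{P_{i+1}}-\tfrac12(Z_{E_{i+1}}+Z_{S_{i+1}}).$$

Hence $|p_i|\le2i-1$. Finally, $\tau_{X_m}=Z_{S_1}+2\tau_{E_1}-p_m$.

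All coefficients are thus at most $6m$ in absolute value. Since $\sum_{l\ne S_1}|c^l_k|\le4$ for each $k$, we obtain $\|LZ\|\le1+24m$. $\square$

### D. Emulation

*Theorem 1:* For every rational piecewise affine map $f:\mathbb R^p\to[-K,K]^p$, there are a strongly connected graph, nodes $\alpha_j,\beta_j$ for $0\le j\le p$, and a constant $C$ with the following property.

Let $U\ge C$ be an integer, and let $\xi^0\in[-K,K]^p$ with $U\xi^0$ integral. Then one can compute, in time polynomial in $\log U$, an integer vector $x^0$ such that every solution of (1) with $\|x(0)-x^0\|\le1$ admits times $0=t_0<t_1<\cdots$ for which:

1. $C^{-1}r^3\log U\le t_r\le Cr^3\log U$.
2. The outputs $\xi_j=(x_{\alpha_j}-x_{\beta_j})/(x_{\alpha_0}-x_{\beta_0})$, $1\le j\le p$, satisfy
$$\|\xi(0)-\xi^0\|\le C/U,\qquad \|\xi(t_{r+1})-f(\xi(t_r))\|\le C8^{-r}/U.$$
3. $\operatorname{sp}(x(t))\le U^2C^{r+1}e^{-t}$ on $[t_r,t_{r+1}]$. In particular, consensus is reached exponentially fast.

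*Proof:* Use the network above and the initial state (10). Let $t_r$ be the start of round $r$, and let $u_r,v_r,z^{(r)}$ be the register contents at that time. Put

$$T_r=\tfrac12(H_{E_1}-H_{S_1})(t_r),\qquad Z_r=H(t_r)-T_rh^{S_1},\qquad \rho_r=\operatorname{sp}(Z_r)/T_r,$$

$$D_r=T_r/v_r,\qquad \eta_r=1/D_r+1/v_r,\qquad q_r=v_r/u_r,\qquad \Gamma_r=\Lambda(1+3/q_r).$$

We prove by induction that all phases before $t_r$ proceed as in Lemma 2, and that the following conditions hold.

(a) $u_r\ge8^rU$, $v_r\le(4\Lambda)^rU$, $|q_r-r-1|\le1/4$, $\|z^{(r)}\|\le(K+1)u_r$, and $\|d(t_r)\|=O(v_r)$.

(b) Bank I is within $O(1)$ of its nominal values for $(u_r,v_r)$. Bank II is within $O(1)$ of those for $v_{r-1}$, where $v_{-1}=v_0$.

(c) $\rho_r\le\rho_{r-1}/2+O(\eta_{r-1})$ if $r\ge1$, and
$$\frac1{12}\le\frac{D_r}{D_0(r+2)(r+3)}\le\frac13.$$

These conditions hold for $r=0$, with $\rho_0=0$. If they hold up to $r$, then

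$$\sum_{r'\le r}(\rho_{r'}+\eta_{r'})=O(1/D_0+1/U). \tag{17}$$

This bound is uniform in $r$, and it is as small as we wish when $C_1$ and $U$ are large.

*Step 1: The program is executed.* Go through the phases of round $r$ in order. Assume that the instructions completed so far in this round were executed with error at most $3$. Then every value written so far is within $O(1)$ of its value in an exact pass, and $\|d\|=O(v_r)$.

Apply Lemma 2 with $\bar v=v_r$, taking $T=T_r$ in phase $S_1$ and $T=\Gamma_rT_r$ afterwards. By (13), the relative deviation from the profile stays $O(\rho_r+\eta_r)$, so hypothesis 1 follows from (17).

The order of the four program parts gives hypothesis 3 with speed $v_r$ and $\gamma=\Gamma_r$, apart from two exceptions. In the first phase, $X_m$ has speed $v_{r-1}$. In the last phase, $S_1$ has the speed and the value of $\gamma$ for the next round. Both exceptions lie in the ranges that the lemma allows.

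By Lemma 1, the target of instruction $i$ moves monotonically toward a fixed value $\phi$ during the phases $E_i,P_i,X_i$. No other register moves then, and none moves in phase $S_i$. In phase $P_i$, all other levels exceed $H_{P_i}+2W$ for a time at least

$$\tfrac45\Gamma_rD_r-O(1)\ge D_r.$$

The error of instruction $i$ is therefore at most $2+O(v_r)e^{-D_r}$. Since $v_r\le(4\Lambda)^rU$ and $D_r\ge D_0(r+1)/2$, this is at most $3$ for large $C_1$, uniformly in $r$. So the whole round proceeds as claimed.

*Step 2: Registers.* Step 1 gives (b) at $r+1$, and it gives (6) up to $O(1)$. The constants do not accumulate over rounds, because bank I is recomputed from $u,v$ in every pass. In particular,

$$q_{r+1}=q_r+1+O\big((r+1)/u_r\big).$$

Summing over the rounds yields $q_{r+1}=r+2+O(1/U)$. The other assertions of (a) follow from (6) and the boundedness of $f$.

*Step 3: Clock.* The coordinates $S_1$ and $E_1$ of $Z_r$ agree, so $L_{S_1}Z_r=Z_r$. By (13) and Lemma 3,

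$$H(t_{r+1})=\Gamma_rT_rh^{S_1}+Z,\qquad \operatorname{sp}(Z)\le\big(25m\rho_r+O(\eta_r)\big)T_r.$$

Hence $|T_{r+1}-\Gamma_rT_r|\le\operatorname{sp}(Z)/2$ and $\operatorname{sp}(Z_{r+1})\le2\operatorname{sp}(Z)$. In particular $T_{r+1}\ge\Lambda T_r/2$, so (7) gives $\rho_{r+1}\le\rho_r/2+O(\eta_r)$. Furthermore,

$$\frac{D_{r+1}}{D_r}=\frac{q_r+3}{q_r+1}\big(1+O(\rho_r+\eta_r)\big)
=\frac{r+4}{r+2}\left(1+O\Big(\rho_r+\eta_r+\frac1{U(r+1)^2}\Big)\right).$$

Multiplying over the rounds and using (17), we obtain

$$D_{r+1}=\tfrac16D_0(r+3)(r+4)\big(1+O(1/D_0+1/U)\big).$$

This proves (c) and closes the induction. Fix $C_1$ accordingly.

*Step 4: Outputs.* Round $r$ lasts a time of order $D_r$, which proves claim 1. During it, $\operatorname{sp}(y)=O(D_rv_r)$, which proves claim 3.

In the probe module of $u$ (for $j=0$) or of $z_j$ (for $j\ge1$), let $\alpha_j$ be the node labeled by the unit vector of the probed register. Let $\beta_j$ be the node labeled $0$. Then $y_{\alpha_j}-y_{\beta_j}$ is within $2$ of that register. Hence

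$$\xi(t_r)=z^{(r)}/u_r+O(1/u_r),\qquad z^{(r+1)}/u_{r+1}=f(z^{(r)}/u_r)+O(1/u_r).$$

Claim 2 follows because $f$ is Lipschitz. $\square$

## IV. Simulation of Turing Machines

The errors in Theorem 1 decrease faster than the precision needed to store a growing tape. This permits an unbounded simulation.

*Theorem 2:* For every deterministic Turing machine $M$, there are a strongly connected graph, nodes $\alpha,\beta$, a constant $C_M$, and a polynomial-time map from words $\omega$ to integer vectors $x^\omega$ with the following property. Every solution of (1) with $\|x(0)-x^\omega\|\le1$ reaches consensus, and:

1. if $M$ does not accept $\omega$, then $x_\alpha(t)>x_\beta(t)$ for all $t\ge0$;
2. if $M$ accepts $\omega$ within $N\ge1$ steps, then $x_\alpha(t)<x_\beta(t)$ for all $t\ge C_M(|\omega|+1)N^3$.

*Proof:* Replace $M$, with constant-factor slowdown, by a machine with two stacks over $\{1,3\}$ that are never emptied. At each step it reads both tops, changes state, and pushes or pops at most one symbol on each stack. The accepting state is absorbing and is not the initial state. Rejection is an infinite loop. The initial stack heights are at most $n_0=O(|\omega|+1)$.

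Following [8], encode a stack $a_1a_2\cdots$, listed from the top, by $\zeta=\sum_ia_i4^{-i}$. Pushing $a$ gives $(\zeta+a)/4$, and popping gives $4\zeta-a_1$. A configuration is encoded by four numbers: an integer for the state, the two stack values, and a flag. The flag is $-1$ in the accepting state and $+1$ otherwise.

Put $I_1=[3/16,9/16]$ and $I_3=[11/16,17/16]$. For a state $k$ and top symbols $a,a'$, form the box

$$B=[k-\tfrac1{16},k+\tfrac1{16}]\times I_a\times I_{a'}\times[-2,2].$$

Distinct boxes are at distance at least $1/8$. Each box contains the $1/16$-neighborhood of the codes in it, and on these codes one machine step is an affine map $f^B$.

Let the integer $K$ bound all boxes and their images. Define

$$f_j(\xi)=\max\Big\{-K,\ \max_B\big(\min\{K,f^B_j(\xi)\}-16K\operatorname{dist}(\xi,B)\big)\Big\},$$

with distance in the maximum norm. This map is rational piecewise affine, is bounded by $K$, and equals $f^B$ on $B$.

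Apply Theorem 1 to the initial code. Take for $U$ the least power of $4$ that is at least $C'4^{n_0}$, where $C'\ge144C$ is a large constant.

Suppose that the outputs at $t_0,\dots,t_r$ lie in the correct boxes. For either stack, the quantity $4^{\text{height}}\cdot|\text{error}|$ is unchanged by an exact push or pop. At time $t_{r+1}$ it is therefore at most

$$\frac{C4^{n_0}}U+\sum_{r'\ge0}4^{n_0+r'+1}\,\frac{C8^{-r'}}U=\frac{9C4^{n_0}}U\le\frac1{16}.$$

The state and flag have errors at most $C/U$, because $f^B$ is constant in those coordinates. So the output at $t_{r+1}$ also lies in the correct box, and by induction every step is simulated correctly.

The flag register $z_4$ is the target of only one instruction, so it is monotone within each round. In a round $r$ that begins and ends with flag $\epsilon\in\{1,-1\}$, we thus have, for large $C'$,

$$\epsilon z_4\ge\tfrac34u_r,\qquad \epsilon\,(y_{\alpha_4}-y_{\beta_4})\ge\tfrac12u_r. \tag{18}$$

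Take $\alpha=\alpha_4$ and $\beta=\beta_4$. The time bound follows from $\log U=O(|\omega|+1)$. $\square$

*Remark 2:* Theorems 1 and 2 tolerate errors in the initial state. They do not assert tolerance to persistent noise or unequal gains. The differences that carry the computation decay exponentially, so the theorems do not describe a practical analog computer.

## V. Applications and Limits

### A. Deciding Whether Consensus Is Reached

Three more nodes make the limit of the protocol depend on the outcome of the computation.

*Theorem 3:* There is a fixed rooted directed graph on which it is undecidable whether (1) reaches consensus from a given integer initial state. This remains true under the promise that all initial states within distance $1$ give the same answer.

*Proof:* Apply Theorem 2 to a universal machine. Let $P_i$ be the probe module of $z_4$, let $j$ be its target, and let $\mathbf e_z$ be the unit vector of $z_4$.

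Add the node $o=(P_i,\mathbf e_j+\mathbf e_z)$. It reads $N^*(P_i,\mathbf e_j+\mathbf e_z)$ and is initialized by (10). The proof of Lemma 1 applies to it, so its error $\delta_o$ is constant.

Let $N'$ be $N^*(P_i,0)$ with $(P_i,\mathbf e_j)$ replaced by $o$. Add nodes $o_1,o_2$ that read $N'$ and each other, with initial value $H_{P_i}(0)+T_0$. The graph is rooted, and the old nodes are unaffected. Allow an initial perturbation of size at most $1$ at every node.

Define $I$ by $I(0)=T_0$ and

$$\dot I=\min_{N'}y-\dot H_{P_i}=\theta\,\big(z_4+O(1)\big),\qquad\theta\in[0,1],$$

where the second equality is (4). By Step 1 in the proof of Theorem 1, we have $\theta=1$ for a time at least $D_r$ in round $r$. Also, at all times,

$$y_{o_1},\,y_{o_2}\le H_{P_i}+I+1. \tag{19}$$

Let $W_r=O((r+1)u_r)$ bound $\|d\|_1+3$ in round $r$.

Suppose that $\omega$ is not accepted. By (18), $I$ is nondecreasing and gains at least $u_rD_r/2$ in round $r$. We take $C'$, and hence $D_0$, large enough that $T_0\ge W_0+2$ and $u_rD_r/2\ge W_{r+1}+2$ for all $r$. Then $H_{P_i}+I-1>y_o$ at all times.

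It follows that the functions $H_{P_i}+I$, shifted by the initial errors, solve the equations of $o_1,o_2$: along these functions, neither node is ever a parent of the other. By uniqueness they are the actual solutions. Since $I=O(T_r)$ in round $r$, the new nodes reach consensus with the old ones.

Suppose that $\omega$ is accepted. From some round on, $I$ is nonincreasing and loses at least $u_rD_r/2$ in round $r$. So $I<-W_r-1$ throughout all sufficiently late rounds. In phase $P_i$ of such a round, every old node has $y\ge H_{P_i}-W_r$. By (19), both $o_1$ and $o_2$ are then strictly below all old nodes.

The sum $x_{o_1}+x_{o_2}$ is nonincreasing, because these two nodes read each other. The minimum over the old nodes is nondecreasing. A positive gap therefore persists forever.

Thus consensus is reached if and only if $\omega$ is not accepted. $\square$

### B. Shortest Path Planning

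In [3], a path is extracted from (2) by following parents. Finding some shortest path is easy. Predicting which one the protocol returns is not.

*Theorem 4:* There is a fixed directed graph, with one leader and a node $o$ with $N(o)=\{\alpha,\beta\}$, that has the following property. For every language in EXPTIME, there is a polynomial-time map from words $\omega$ to positive integer weights, written in binary, such that:

1. protocol (2), started from zero, converges to the shortest path distances;
2. node $o$ has exactly two shortest paths, one through $\alpha$ and one through $\beta$;
3. for all large $t$, the unique parent of $o$ is $\alpha$ if $\omega$ is in the language, and $\beta$ otherwise.

Since $\mathrm P\ne\mathrm{EXPTIME}$, no polynomial-time algorithm predicts the selected path.

*Proof:* Apply Theorem 2 to a machine that decides an EXPTIME-complete language in exponential time. Adding a constant to $x^\omega$ only translates the solution $x(t)$ of (1), so assume that $\min x^\omega=0$. Put $R=1+\max x^\omega$.

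Choose an integer $\Theta$ of polynomial bit length that exceeds both the time bound of Theorem 2 and a large constant multiple of $\log U$. Put $F=R(\Theta+2)$.

Add a leader $\ell$, read by every old node, and add the node $o$. For old nodes $i$ and old arcs $(i,k)$, set

$$w_{ik}=R+x^\omega_k-x^\omega_i,\qquad w_{i\ell}=F-x^\omega_i.$$

Also set $w_{o\alpha}=1+x^\omega_\alpha$ and $w_{o\beta}=1+x^\omega_\beta$. A path from $i$ to $\ell$ that uses $n'$ old arcs has length $n'R+F-x^\omega_i$. This proves claim 2.

Let $\tilde x$ solve (2) from zero, and put $Y=\tilde x+x^\omega$ on the old nodes. Then

$$\dot Y_i=-Y_i+\min\Big\{F,\ R+\min_kY_k\Big\},\qquad Y(0)=x^\omega, \tag{20}$$

where $k$ ranges over the old neighbors of $i$. Node $o$ compares $Y_\alpha$ with $Y_\beta$.

We have $Y(t)=x(t)+Rt$ until the first time $t^*$ at which $\max Y=F-R$. Moreover, $t^*\ge\Theta$. By (18), at time $t^*$ the difference $Y_\alpha-Y_\beta$ has the required sign and absolute value at least $e^{-t^*}$.

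Let $\Delta=\operatorname{sp}(Y(t^*))$. Theorem 1 gives

$$\Delta\le U^2\exp\big(-t^*+O((t^*)^{1/3})\big),$$

so $2\Delta^2<e^{-t^*}$ by the choice of $\Theta$.

Under (20) the spread is nonincreasing, since $a\mapsto\min\{F,R+a\}$ is nondecreasing and $1$-Lipschitz. Also, $\min Y$ grows at rate at least $R\ge1$ whenever it is at most $F-R$. Within time $\Delta$ after $t^*$, all coordinates are therefore at least $F-R$, and they remain so.

During this short interval, $|\dot Y_\alpha-\dot Y_\beta|\le2\Delta$. The difference $Y_\alpha-Y_\beta$ thus changes by at most $2\Delta^2$ and keeps its sign. Afterwards $\dot Y_i=F-Y_i$ for all old nodes. So the sign is preserved forever and $Y_i\to F$, which proves claims 1 and 3. $\square$

### C. Undirected Graphs

The networks of Section III keep switching parents forever. This cannot happen in the undirected setting of [3].

*Theorem 5:* On a connected undirected graph with at least two nodes, all parent sets are eventually constant under (2) with at least one leader, and also under (1). Under (1), every state converges to the minimum of $(x_i(0)+x_j(0))/2$ over all edges $\{i,j\}$.

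*Proof:* Under (2), the state converges to the distance vector $x^*$ [3, Theorems 1 and 2]. Eventually, only neighbors with $x_i^*=x_j^*+w_{ij}$ can be parents of $i$, and these have $x_j^*<x_i^*$. From then on, $y=e^t(x-x^*)$ obeys (3) on this acyclic relation, with $y=0$ at the leaders. By induction, each $y_i$ is eventually a polynomial. Two polynomials are identical or eventually strictly ordered, so the parent sets become constant.

For (1), subtract a constant from all states so that the smallest initial edge sum is zero. Let $\Sigma_{ij}=y_i+y_j$ on edges, and let $m_i=\min_{j\in N(i)}\Sigma_{ij}$. Then

$$\dot y_i=m_i-y_i,\qquad \dot\Sigma_{ij}=m_i+m_j-\Sigma_{ij}.$$

A smallest edge sum satisfies $\dot\Sigma=\Sigma$, so the minimum stays zero. Hence $|\dot\Sigma_{ij}|\le\Sigma_{ij}$ on every edge. Zero sums stay zero, and positive sums stay positive.

Let $V_0$ be the set of endpoints of edges with zero sum, and let $V_k$ be the set of nodes at distance $k$ from $V_0$. On $V_0$ we have $y_i=y_i(0)e^{-t}$.

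Among the edges with an endpoint $i\notin V_0$, one with the smallest sum has $m_i=\Sigma_{ij}$. For this edge $\dot\Sigma_{ij}=m_j\ge0$. Thus $\min_{i\notin V_0}m_i$ is positive and nondecreasing, and so $\liminf y_i>0$ outside $V_0$.

Consequently, nodes of $V_1$ eventually have parents only in $V_0$, and their values $y_i$ are bounded. At all more distant nodes, $y_i$ grows at least linearly. Inductively, nodes of $V_k$ eventually have parents only in $V_{k-1}$ and satisfy $y_i=O(t^{k-1})$. More distant nodes grow at least as fast as a positive multiple of $t^k$.

Each $y_i$ is therefore eventually a polynomial plus a multiple of $e^{-t}$. The parent sets become constant as before, and $x=e^{-t}y\to0$. $\square$

## VI. Conclusions

On directed graphs, the question raised by Zhang and Li has a positive answer. With identical nodes, no bias and noise-free dynamics, min-consensus can simulate any Turing machine while the network approaches agreement. The simulation has polynomial slowdown and works from open sets of initial states. It makes agreement undecidable on a fixed rooted graph, and it makes the choice between tied shortest paths EXPTIME-hard to predict. On connected undirected graphs, switching eventually stops in the two settings of Theorem 5. We have not tried to minimize the size of a universal network.

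## References

[1] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[2] L. Moreau, "Stability of continuous-time distributed consensus algorithms," arXiv:math/0409010, 2004.

[3] Y. Zhang and S. Li, "From simplicity to complexity based on consensus: A case study," arXiv:1610.09482, 2016.

[4] Y. Mo and H. Wang, "The distributed biased min-consensus protocol revisited: Pre-specified finite time control strategies and small-gain based analysis," arXiv:2405.08599, 2024.

[5] Y. Mo, J. Qin, and S. Dasgupta, "Fully distributed singularity-free prescribed-time stabilization of the continuous-time generalized adaptive Bellman-Ford algorithm," arXiv:2607.26424, 2026.

[6] J. Miller, M. Bianchi, and F. Dörfler, "Convergence and robustness bounds for distributed asynchronous shortest-path," arXiv:2507.07263, 2025.

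[7] P. Koiran, M. Cosnard, and M. Garzon, "Computability with low-dimensional dynamical systems," *Theoret. Comput. Sci.*, vol. 132, 1994.

[8] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *J. Comput. Syst. Sci.*, vol. 50, 1995.

[9] M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theoret. Comput. Sci.*, vol. 138, 1995.

[10] D. S. Graça, M. L. Campagnolo, and J. Buescu, "Computability with polynomial differential equations," *Adv. Appl. Math.*, vol. 40, 2008.

[11] B. Chazelle, "The dynamics of influence systems," arXiv:1204.3946, 2012.

[12] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi, "On the complexity of value iteration," in *Proc. ICALP*, 2019.

[13] R. Majumdar, M. Salamati, and S. Soudjani, "On decidability of time-bounded reachability in CTMDPs," in *Proc. ICALP*, 2020.

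[14] A. Varonka and K. Watanabe, "On piecewise affine reachability with Bellman operators," arXiv:2502.19923, 2025.

[15] L. S. Shapley, "Some topics in two-person games," in *Advances in Game Theory*, Princeton Univ. Press, 1964.
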